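# Dissolving Equality Constraints to All Orders with the Fewest Constraint Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty function ExPen for the Stiefel manifold contains no derivative of the objective. Its extension to general constraints does contain their Jacobian, and is therefore one order less smooth than they are. We ask how many constraint values are needed to replace the Jacobian if the penalty function is to be as smooth as the data at every order. For $m$ constraints in $n>m$ variables, the minimum over all stable schemes, adaptive ones included, is $n+1$ for $m=1$, $n+2$ for $m=2$, and $2n+1$ for $m\ge3$. Thus central differences are optimal from three constraints on, while a rotating simplex nearly halves their cost for two constraints. If only two derivatives are to be preserved, $n+3$ evaluations suffice for every $m$.

## 1 Introduction

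This paper concerns the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{OCP}
$$
under the following standing assumption.

**Assumption 1.1.** The maps $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and $1\le m<n$.

We write $\mathcal M$ for the manifold of feasible points at which $Dc$ has rank $m$.

### 1.1 Motivation

Exact penalty functions obtained by adding a function of $c(x)$ to $f(x)$ are in general nonsmooth [1]. The function of Huyer and Neumaier [7] uses an extra variable and is smooth except where that variable vanishes, which is where the solutions lie [4]. Fletcher's function [6] is smooth and exact, but contains $\nabla f$ and $Dc$. Each of its derivatives therefore involves one more derivative of the data, and implementations approximate its Hessian [5].

For the constraint $X^\top X=I$, Xiao and Liu [13] removed $\nabla f$ by introducing
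$$
f\Big(X\big(\tfrac32I-\tfrac12X^\top X\big)\Big)+\tfrac\beta4\|X^\top X-I\|_F^2. \tag{ExPen}
$$
On the feasible set, this function equals $f$ and its gradient equals the Riemannian gradient of $f$. Xiao, Liu and Toh [14] extended the construction to (OCP). For general constraints they compose $f$ with a regularized Gauss–Newton step, which contains $Dc$, so one derivative of $c$ is still lost. For example, if $f=x_1$ and $c=x_2-\phi(x_1)$, the composition is $x_1+c\,\phi'/(1+\phi'^2+c^2)$.

It is natural to ask whether this last derivative can be removed too. Steffensen's method [9, 11] suggests differences whose step is the residual $\|c(x)\|$. Forward differences, however, destroy higher smoothness even for polynomial data. For $f=x_3$ and $c=(x_1+x_3^2,\,x_2)$, the composition on the plane $x_3=0$ is
$$
-x_1\sqrt{x_1^2+x_2^2}+O(\|x\|^4),
$$
which is not twice differentiable. This leads to our question.

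> How many values of $c$ does an ExPen-type function need in order to be as smooth as the data, at every order?

### 1.2 Contributions

**An exact count.** We consider *stable schemes* (Definition 2.2). These evaluate the data within distance $O(\|c(x)\|)$ of $x$, possibly adaptively, and depend smoothly on the rescaled values. Theorem 4.7 shows that the least number of evaluations of $c$ is
$$
N^*(n,m)=\begin{cases}n+1,&m=1,\\ n+2,&m=2,\\ 2n+1,&m\ge3.\end{cases} \tag{1.1}
$$
The main work is the lower bound for $m\ge2$. It holds even for a fixed linear objective and polynomial constraints. The jump at $m=3$ comes from the simple connectivity of $\mathbb R^m\setminus\{0\}$.

**Penalty functions that lose no derivative.** The optimal schemes turn $C^{k,\alpha}$ data into $C^{k,\alpha}$ exact penalty functions for every $k\ge1$. The general constructions in [5, 6, 14] need one more derivative. We also give an adaptive scheme with $n+3$ evaluations that preserves $C^{2,\alpha}$ for every $m$. Hence adaptivity gives a large saving at second order, although it gives none in (1.1).

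Several ingredients are classical. Estimating at the scale of the distance to a set goes back to Whitney [12]. Regular simplex gradients are studied in [3], and error cancellation through a stationary functional is the principle of adjoint correction [10]. The covering space in Section 4 is modelled on the theory of real fibered morphisms [8].

### 1.3 Notations

Norms are Euclidean, $e_j$ is a coordinate vector, and $J^\dagger=J^\top(JJ^\top)^{-1}$. On $\mathcal M$, the Riemannian gradient is $\operatorname{grad}f=(I-Dc^\dagger Dc)\nabla f$, and $\operatorname{hess}f$ is the Riemannian Hessian. For $\alpha\in(0,1]$, $C^{k,\alpha}$ means that the $k$th derivatives are locally $\alpha$-Hölder continuous. We set $C^{k,0}=C^k$.

### 1.4 Organization

Section 2 defines and constructs the schemes. Section 3 proves that they give smooth exact penalty functions. Section 4 proves the lower bound, and Section 5 concludes.

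## 2 Preliminaries

### 2.1 Definitions

**Definition 2.1.** A *program* receives a point $x$ with $\tau:=\|c(x)\|>0$ and records $y_1=c(x)/\tau$. For $i=2,\dots,L$, it computes $w_i=W_i(x,\tau,y_1,\dots,y_{i-1})\in\mathbb R^n$ and records
$$
y_i=\frac{c(x+\tau w_i)}{\tau}\qquad\text{or}\qquad y_i=\frac{f(x+\tau w_i)-f(x)}{\tau},
$$
the type of each record being fixed in advance. It returns
$$
g(x)=f(x)+\tau\,\Psi(x,\tau,y_1,\dots,y_L).
$$
The maps $W_i$ and $\Psi$ do not depend on the data and are $C^\infty$ on open sets.

The program *serves* an open subset $U$ of the unit sphere of $\mathbb R^m$ if these open sets contain all arguments that arise in the limit $\tau=0$. These are the arguments generated by $y_1=u$ and $y_i=u+Jw_i$ or $y_i=b^\top w_i$, where $u\in U$, $x,b\in\mathbb R^n$, and $J$ has rank $m$.

**Definition 2.2.** A *stable scheme with $N$ evaluations* is a finite family of programs whose sets $U$ cover the sphere. Each program evaluates $c$ at most $N$ times, counting $c(x)$. A program may be used when $c(x)/\tau\in U$, and any two usable programs must return the same value. At feasible points we set $g=f$. The associated penalty function is
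$$
h(x)=g(x)+\tfrac\beta2\|c(x)\|^2 .
$$

By compactness of the sphere, $g$ is defined near $\mathcal M$. The word "stable" reflects that an error $\delta\ll\tau$ in the evaluated values changes $g$ by $O(\delta)$.

**Definition 2.3.** A scheme has *order $k\ge1$* if, for all polynomial data and every $z\in\mathcal M$, there is a polynomial $Q$ of degree at most $k$ with
$$
g(z+\eta)=Q(\eta)+o(\|\eta\|^k),\qquad \nabla Q(0)=\operatorname{grad}f(z).
$$
It has *infinite order* if it has order $k$ for every $k$.

The gradient identity is the one satisfied by ExPen and by Fletcher's function.

### 2.2 Three schemes of infinite order

For $u\in\mathbb R^m\setminus\{0\}$ and a function $q$ on $\mathbb R^n$, we define a linear form $\Lambda_uq$ that estimates $Dq(0)$.

For $m=1$ and for $m\ge3$, respectively, set
$$
(\Lambda_uq)e_j=\frac{q(ue_j)-q(0)}{u},\qquad
(\Lambda_uq)e_j=\frac{q(\|u\|e_j)-q(-\|u\|e_j)}{2\|u\|}.
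$$

For $m=2$, regard $u$ as a complex number. Identify $\mathbb R^n$ isometrically with
$$
E=\{z\in\mathbb C^n:\ z_{n+1-a}=\bar z_a,\ 1\le a\le n\}.
$$
For each of the $n+1$ roots $t$ of $t^{n+1}=\bar u/u$, put $w(t)=(ut,ut^2,\dots,ut^n)$, and set
$$
(\Lambda_uq)z=\frac1{n+1}\sum_t q(w(t))\sum_{a=1}^n\frac{z_a}{ut^a}. \tag{2.1}
$$
Since $\overline{ut^a}=ut^{n+1-a}$, the points $w(t)$ lie in $E$ and the inner sum is real. These points form a regular simplex, which rotates as the direction of $u$ changes.

**Lemma 2.4.** *Let $q$ be a homogeneous polynomial of degree $j$. Then $\Lambda_uq=Dq(0)$ if $j\le1$. If $j\ge2$, then $\Lambda_uq$ is a homogeneous polynomial of degree $j-1$ in $u$.*

*Proof.* The case $m=1$ is immediate. For $m\ge3$, $(\Lambda_uq)e_i$ is zero when $j$ is even and equals $\|u\|^{j-1}q(e_i)$ when $j$ is odd.

For $m=2$, it suffices by complex linearity to take $q=z_{a_1}\cdots z_{a_j}$. Put $S=a_1+\dots+a_j$. The coefficient of $z_a$ in (2.1) is
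$$
\frac{u^{j-1}}{n+1}\sum_tt^{S-a}=
\begin{cases}u^{j-1-i}\,\bar u^{\,i},&S-a=i(n+1)\text{ with }i\in\mathbb Z,\\0,&\text{otherwise.}\end{cases}
$$
We have $-(n+1)<S-a<j(n+1)$, so the first case forces $0\le i\le j-1$. It never occurs for $j=0$, and for $j=1$ it occurs only when $a=a_1$. ∎

Applying $\Lambda$ componentwise, define at infeasible points
$$
B=\Lambda_{c(x)}\,c(x+\cdot),\qquad
g(x)=f\Big(x-B^\top\big(BB^\top+\tau^2I\big)^{-1}c(x)\Big). \tag{2.2}
$$

**Proposition 2.5.** *Formula (2.2) is a stable scheme of infinite order with $N^*(n,m)$ evaluations.*

*Proof.* The displacements are positively homogeneous of degree $1$ in $u$, and the weights of degree $-1$. Hence $B$ is a smooth function of the records, and (2.2) has the required form. For $m=2$ we cover the circle by two arcs and label the roots smoothly on each. The two programs agree because (2.1) is symmetric in the roots.

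For polynomial data, Lemma 2.4 shows that $B$ extends to a polynomial in $x$ that equals $Dc$ on $\mathcal M$. The argument of $f$ in (2.2) is therefore $C^\infty$ near $\mathcal M$. It fixes $\mathcal M$ and has Jacobian $I-Dc^\dagger Dc$ there. ∎

For $c(X)=X^\top X-I$, central differences are exact, and the inner map of (2.2) agrees with that of (ExPen) up to $O(\tau^2)$.

### 2.3 An adaptive scheme of order two

Let $B$ and $b$ now be the forward difference approximations of $Dc(x)$ and $\nabla f(x)$ with step $\tau$. Put $u=c(x)$ and
$$
\mu=(BB^\top)^{-1}u,\quad v=B^\top\mu,\quad \lambda=(BB^\top)^{-1}Bb,\quad r=b-B^\top\lambda .
$$
With $x_\pm=x-v\pm\tau r$, define
$$
g(x)=\frac12\sum_\pm\big(f(x_\pm)-\lambda^\top c(x_\pm)\big)-\mu^\top\frac{c(x_+)-c(x_-)}{2\tau}. \tag{2.3}
$$

**Proposition 2.6.** *Formula (2.3) is a stable scheme of order two with $n+3$ evaluations.*

*Proof.* The quantities $\mu/\tau$, $v/\tau$, $\lambda$ and $r$ are smooth functions of the records, so the scheme is stable.

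Take polynomial data and let $J=Dc(x)$. A star denotes a quantity computed from $J$ and $\nabla f(x)$ in place of $B$ and $b$. Starred quantities are $C^\infty$ near $\mathcal M$. The errors $\delta\lambda=\lambda-\lambda_*$ and $\delta r$ are $O(\tau)$, while $\delta\mu$ and $\delta v$ are $O(\tau^2)$.

Since $Br=0$, we have $v^\top r=0$. Taylor's formula thus gives $g=f+\Phi+R+O(\tau^3)$, where
$$
\begin{aligned}
\Phi&=-\lambda^\top u-(\nabla f-J^\top\lambda)^\top v-\mu^\top Jr+v^\top r,\\
R&=\tfrac12H[v_*,v_*]+\tfrac{\tau^2}2H[r_*,r_*]+\mu_*^\top D^2c[v_*,r_*],
\end{aligned}
$$
and $H=\nabla^2f-\sum_i\lambda_{*i}\nabla^2c_i$. The function $R$ is $C^\infty$ and $O(\tau^2)$.

As a quadratic function of $(\lambda,v,\mu,r)$, $\Phi$ is stationary at the starred values. Therefore
$$
\Phi=-\lambda_*^\top u+\delta\lambda^\top J\,\delta v-\delta\mu^\top J\,\delta r+\delta v^\top\delta r=-\lambda_*^\top u+O(\tau^3).
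$$
So $g$ differs by $O(\tau^3)$ from the $C^\infty$ function $f-\lambda_*^\top c+R$, whose gradient on $\mathcal M$ is $\operatorname{grad}f$. ∎

### 2.4 Computational cost

| Scheme | Constraints | Values of $c$ | Values of $f$ | Order |
|---|---|---|---|---|
| Signed forward differences | $m=1$ | $n+1$ | $1$ | $\infty$ |
| Rotating simplex | $m=2$ | $n+2$ | $1$ | $\infty$ |
| Central differences | $m\ge3$ | $2n+1$ | $1$ | $\infty$ |
| Adaptive scheme (2.3) | any $m$ | $n+3$ | $n+3$ | $2$ |

Each scheme factors one $m\times m$ matrix. At an infeasible point, the chain rule gives the $k$th derivative of $h$ from derivatives of the data of order at most $k$, taken at the same evaluation points.

## 3 Properties of the penalty functions

### 3.1 Smoothness

Order was defined by testing on polynomials. The next theorem shows that this test is enough.

**Theorem 3.1.** *Suppose a stable scheme has order $k$, and $f,c\in C^{k,\alpha}$ with $\alpha\in[0,1]$. Then $g\in C^{k,\alpha}$ near $\mathcal M$, and $\nabla g=\operatorname{grad}f$ on $\mathcal M$.*

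*Proof.* We work near a fixed $z_0\in\mathcal M$, and all constants are uniform there. Given an infeasible $x$, let $z$ be a nearest feasible point, $\rho=\|x-z\|$ and $\xi_0=(x-z)/\rho$. Since $\xi_0$ is a unit normal, $\|Dc(z)\xi_0\|$ is bounded below. Put
$$
F(\xi)=\frac{(f,c)(z+\rho\xi)-(f,c)(z)}{\rho},\qquad G(\xi)=\frac{g(z+\rho\xi)-f(z)}{\rho}.
$$
The records are unchanged by this rescaling. For a fixed small $\delta$ and all small $\rho$, a single program applies on the ball $\mathcal B=\{\|\xi-\xi_0\|\le\delta\}$, and the rescaled residual is bounded away from zero there. Thus $G$ is obtained on $\mathcal B$ by finitely many compositions of $F$ and uniformly smooth maps.

Define $\tilde F$ and $\tilde G$ in the same way from the Taylor polynomial $T_z$ of $(f,c)$ of degree $k$. On any fixed ball,
$$
\|F-\tilde F\|_{C^{k,\alpha}}\le C\rho^{k-1}\omega(\rho).
$$
Here $\omega(\rho)=\rho^\alpha$ if $\alpha>0$, and $\rho\le\omega(\rho)\to0$ if $\alpha=0$. The same bound holds for $G-\tilde G$ on $\mathcal B$. This follows by induction over the compositions from
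$$
F\circ\varphi-\tilde F\circ\tilde\varphi=(F-\tilde F)\circ\varphi+(\tilde F\circ\varphi-\tilde F\circ\tilde\varphi),
$$
because $\tilde F$ is bounded in $C^{k+2}$.

The function $\tilde G$ is jointly $C^\infty$ in $\xi$, $\rho$, $z$ and the coefficients of $T_z$, up to $\rho=0$. Let $Q_z$ be the polynomial of Definition 2.3 for the data $T_z$. Its homogeneous parts of degrees $1,\dots,k$ are the first $k$ Taylor coefficients of $\tilde G$ in $\rho$. Hence $Q_z$ depends smoothly on $(z,T_z)$, and $z\mapsto Q_z$ is $C^{0,\alpha}$ on $\mathcal M$. Taylor's formula in $\rho$ also gives
$$
\tilde G(\xi)=\frac{Q_z(\rho\xi)-f(z)}{\rho}+O(\rho^k)\quad\text{in }C^{k+1}(\mathcal B).
$$
Undoing the scaling, we obtain
$$
\|D^jg(x)-D^jQ_z(x-z)\|\le C\rho^{k-j}\omega(\rho),\qquad 0\le j\le k. \tag{3.1}
$$
For $\alpha>0$ we also obtain a uniform $\alpha$-Hölder bound for $D^kg$ on the ball of radius $\delta\rho$ about $x$.

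By (3.1), each $D^jg$ extends continuously to $\mathcal M$ with value $D^jQ_z(0)$. Choose a basis of directions none of which is tangent at $z_0$. Near $z_0$, lines in these directions meet $\mathcal M$ at most once. The mean value theorem along them shows that $g\in C^k$, with $\nabla g(z)=\nabla Q_z(0)=\operatorname{grad}f(z)$.

It remains to prove the Hölder bound when $\|x-x'\|>\delta\rho$. Then $\rho$, $\rho'$ and $\|z-z'\|$ are all $O(\|x-x'\|)$, and the bound follows from (3.1) by passing through $D^kQ_z$ and $D^kQ_{z'}$. ∎

If every feasible point lies in $\mathcal M$, the function (2.2) is consequently $C^{k,\alpha}$ on all of $\mathbb R^n$.

### 3.2 First-order and second-order relationships

Exactness now follows as in [13, 14]. We include the short argument.

**Theorem 3.2.** *Suppose a stable scheme has order one. Let $\Omega$ be a compact set near which $f,c,g\in C^{1,1}$, and on which $\sigma_{\min}(Dc)\ge\sigma>0$. For all large $\beta$, the function $h$ and (OCP) have the same first-order stationary points in $\Omega$.*

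*If moreover $f,c,g\in C^2$, they have the same second-order stationary points in $\Omega$. At each first-order stationary point, every eigenvalue of $\operatorname{hess}f$ is an eigenvalue of $\nabla^2h$.*

*Proof.* The map $Dc\,\nabla g$ is locally Lipschitz and vanishes on $\mathcal M$. Since $\operatorname{dist}(x,\mathcal M)=O(\|c(x)\|)$ near $\mathcal M$, compactness gives $\|Dc\,\nabla g\|\le C\|c\|$ on $\Omega$. Thus
$$
\|Dc\,\nabla h\|\ge(\beta\sigma^2-C)\|c\|.
$$
For large $\beta$, every stationary point of $h$ in $\Omega$ is therefore feasible. At feasible points, $\nabla h=\operatorname{grad}f$.

At a stationary point, differentiate $\nabla h=\operatorname{grad}f$ and $Dc\operatorname{grad}f=0$ along $\mathcal M$. This shows that $\nabla^2h$ preserves the tangent space and equals $\operatorname{hess}f$ on it. By symmetry it preserves the normal space, where its eigenvalues are at least $\beta\sigma^2-\max_\Omega\|\nabla^2g\|$. ∎

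## 4 Optimality

Throughout this section we fix a stable scheme of order at least one with $N$ evaluations, and take $f(x)=x_1$. A record of $f$ is then the first coordinate of $w_i$, so such records can be eliminated.

For a scheme of infinite order, we show that the evaluation points that matter are algebraic functions of the residual. We then show that in no direction can all of them depend linearly on the residual. Finally, we prove that such a direction exists when there are too few points.

### 4.1 Limiting programs

Set the first two arguments of $W_i$ and $\Psi$ to zero and undo the division by $\tau$. Each program becomes
$$
\xi_1=x,\quad v_i=c(\xi_i),\quad \xi_{i+1}=x+\Xi_i(v_1,\dots,v_i),\quad \mathcal G[c](x)=x_1+\Theta(v_1,\dots,v_N),
$$
where $\Xi_i$ and $\Theta$ are smooth and positively homogeneous of degree one.

If $c(\xi)=u+J(\xi-x)$ with $u\ne0$ and $J$ of rank $m$, then
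$$
\mathcal G[c](x)=x_1-e_1^\top J^\dagger u. \tag{4.1}
$$
Indeed, the value of $\Theta$ depends only on $u$ and $J$, so we may take $x=J^\dagger u$ and $c(\xi)=J\xi$. Then $\mathcal G[c](x)=\lim_{t\downarrow0}g(tx)/t=\operatorname{grad}f(0)^\top x=0$.

The first bound is a standard resisting oracle argument.

**Proposition 4.1.** $N\ge n+1$.

*Proof.* Suppose $N\le n$. Fix $u\ne0$ and define $J$ while the limiting program runs. Whenever a displacement $\xi_i-x$ leaves the span of the earlier ones, prescribe its image so that the rank is as large as possible and $e_1$ is not mapped to zero. Continue with further vectors until a hyperplane $\ell^\perp$ is spanned, where $\|\ell\|=1$.

Let $J_0$ be the extension with $J_0\ell=0$. It has rank $m$, and all matrices $J_s=J_0+sa\ell^\top$ with $a\in\mathbb R^m$ give the same output. Put $\mu=(J_0J_0^\top)^{-1}u\neq0$ and $\lambda=(J_0J_0^\top)^{-1}J_0e_1$. Then
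$$
e_1^\top J_s^\dagger u=\lambda^\top u+s\,\ell_1\,a^\top\mu-s^2(a^\top\lambda)(a^\top\mu)+O(s^3).
$$
By (4.1) this is constant for every $a$, so $\ell_1=0$ and $\lambda=0$. Thus $e_1\in\ell^\perp$ and $J_0e_1=0$, contrary to the construction. ∎

### 4.2 Variations of the output

From now on the scheme has infinite order, $m\ge2$, and $J=[\,I_m\ \ 0\,]$. For $a\in\mathbb R^m$ and real polynomials $q_1,\dots,q_k$ on $\mathbb R^n$, put $c_\epsilon(\xi)=J\xi+\sum_j\epsilon_jq_j(\xi)a$. For $Jx\ne0$ and $u\neq0$, define
$$
V^a(q_1,\dots,q_k)(x)=\partial_{\epsilon_1}\cdots\partial_{\epsilon_k}\mathcal G[c_\epsilon](x)\Big|_{\epsilon=0},\qquad
T^a(q_1,\dots,q_k)(u)=V^a(q_1,\dots,q_k)(J^\top u).
$$
Both are symmetric and multilinear in the $q_j$. Let $\xi_i(u)$ be the evaluation points for $\epsilon=0$ and $x=J^\top u$.

**Lemma 4.2.** *Near each $u_0\ne0$ there are smooth functions $\theta_{I,\nu}$, independent of the $q_j$, such that*
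$$
T^a(q_1,\dots,q_k)(u)=\sum_{I,\nu}\theta_{I,\nu}(u)\prod_{j=1}^k(\partial^{\nu_j}q_j)(\xi_{i_j}(u)). \tag{4.2}
$$
*In every term, $|\nu_j|<k$ for all $j$, and at least $k/N$ of the multi-indices $\nu_j$ vanish.*

*Proof.* The form (4.2) and the bound on $|\nu_j|$ follow from the chain rule. For the last assertion, we show that every term of a mixed $\epsilon$-derivative of $v_i$ of order $l\ge1$ has at least $l/i$ undifferentiated factors.

This is clear for $v_1$. If it holds up to $i$, then by Faà di Bruno's formula the bound $l/i$ holds for every smooth function of $v_1,\dots,v_i$, and so for $\xi_{i+1}$. Now
$$
v_{i+1}=J\xi_{i+1}+\sum_j\epsilon_jq_j(\xi_{i+1})a .
$$
A term coming from the sum has one undifferentiated factor if $l=1$. If $l\ge2$, it has $p\ge(l-1)/i>0$ of them, whence $l\le ip+1\le(i+1)p$. This completes the induction. Finally, apply Faà di Bruno's formula to $\Theta$. ∎

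**Lemma 4.3.** *$T^a(q_1,\dots,q_k)$ is a polynomial in $u$, independent of the program used. If each $q_j$ is homogeneous of degree $n_j$, it is homogeneous of degree $1+\sum_j(n_j-1)$.*

*Proof.* The identity $\mathcal G[c](tx)=t\,\mathcal G[c(t\,\cdot)/t](x)$ shows that $V^a$ is positively homogeneous of the stated degree.

Suppose first that all $n_j\ge2$, so that $0\in\mathcal M$ for every $c_\epsilon$. For fixed $x$ and small $t>0$, the output of the original scheme satisfies
$$
g(tx)/t=F(t,\epsilon_1t^{n_1-1},\dots,\epsilon_kt^{n_k-1}),
$$
where $F$ is smooth near the origin and $F(0,\epsilon)=\mathcal G[c_\epsilon](x)$. Let $l=\sum_j(n_j-1)$. The Taylor coefficient of $t^l$ is a polynomial in $\epsilon$ of degree at most $l$, and its coefficient of $\epsilon_1\cdots\epsilon_k$ is $V^a(q_1,\dots,q_k)(x)$. By Definition 2.3, this Taylor coefficient is, for each $\epsilon$, a polynomial in $x$ that does not depend on the program. Interpolation in $\epsilon$ gives the same for $V^a$.

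By multilinearity, the conclusion holds whenever the $q_j$ have no constant or linear terms. For arbitrary homogeneous $q_j$, apply this to $\tilde q_j(x)=x_n^2\,q_j(x-e_n)$. Since $Je_n=0$, translation gives
$$
V^a(\tilde q_1,\dots,\tilde q_k)(e_n+x)=V^a\big((1+x_n)^2q_1,\dots,(1+x_n)^2q_k\big)(x).
$$
The left side is a polynomial. Its homogeneous part of degree $1+\sum_j(n_j-1)$ is $V^a(q_1,\dots,q_k)$. ∎

### 4.3 The evaluation points are algebraic

**Lemma 4.4.** *There are $d\le N$ and a real polynomial $P(u;s,\ell)$, homogeneous of degree $d$ in $(u,s)$, such that near every $u_0\ne0$,*
$$
P(u;s,\ell)=\prod_{i=1}^d\big(s-\ell^\top\zeta_i(u)\big),\qquad s\in\mathbb R,\ \ell\in\mathbb R^n. \tag{4.3}
$$
*The $\zeta_i$ are distinct real analytic germs, positively homogeneous of degree one, and one of them is $J^\top u$. As an identity of formal power series at $u_0$, (4.2) holds with only the $\zeta_i$ as evaluation points and with the same restrictions on $\nu$.*

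*Proof.* Let $\mathcal O=\mathbb R[u]$ and $K=\mathbb R(u)$. Consider all functionals $\mu(q)=T^a(q,q_2,\dots,q_k)$, for all $a$, $k$ and $q_2,\dots,q_k$, together with $\mu(q)=q(J^\top u)$. By Lemma 4.3, each extends to an $\mathcal O$-linear map $\mathcal O[\xi]\to\mathcal O$. Define the ideal
$$
\mathfrak a_\mu=\{q\in K[\xi]:\ \mu(qq')=0\text{ for all }q'\in K[\xi]\}.
$$
It is the kernel of a bilinear form, so its formation commutes with extension of the field $K$.

Fix $u_0\ne0$. Let $\hat K$ be the fraction field of $\mathbb R[[u-u_0]]$, and let $\hat\xi_i$ be the Taylor series of $\xi_i(u)$. Take Taylor series in (4.2) and collect equal points. Then $\mu$ is a $\hat K$-linear combination of derivatives evaluated at the $\hat\xi_i$. By Hermite interpolation, $\mathfrak a_\mu$ has finite codimension, and its zeros are exactly the points that occur with a nonzero coefficient.

Let $S\subset\bar K^n$ be the union of the zero sets of all the $\mathfrak a_\mu$. It is Galois invariant and does not depend on $u_0$. By the preceding paragraph, it is identified with a subset of $\{\hat\xi_1,\dots,\hat\xi_N\}$. Put $d=|S|$ and
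$$
P=\prod_{\zeta\in S}(s-\ell^\top\zeta)\in K[s,\ell].
$$
By the definition of $S$ and Hermite interpolation, no point outside $S$ occurs in the first slot of (4.2). By symmetry, none occurs in any slot.

We next show that $P$ has polynomial coefficients, by the argument of Fatou's lemma on rational power series. Choose monomials $p_1,\dots,p_r$ spanning $K[\xi]/\mathfrak a_\mu$. The map $q\mapsto(\mu(qp_1),\dots,\mu(qp_r))$ embeds $\mathcal O[\xi]/(\mathfrak a_\mu\cap\mathcal O[\xi])$ in $\mathcal O^r$. This quotient is thus a finite $\mathcal O$-module, so the coordinates of the points of $S$ are integral over $\mathcal O$. Since $\mathcal O$ is integrally closed, $P\in\mathcal O[s,\ell]$.

A formal power series that is algebraic over $\mathbb R(u)$ converges [2, §8.1]. This gives the analytic germs $\zeta_i$. They inherit Euler's identity from the $\xi_i(u)$, which proves the homogeneity statements. ∎

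We call the $\zeta_i$ *branches*. They are determined by $P$ through unique factorization, and distinct analytic germs remain distinct as germs at nearby points. The branches therefore form a $d$-sheeted covering of $\mathbb R^m\setminus\{0\}$, even where their values coincide. Since $P$ is homogeneous,
$$
\zeta^*(u):=-\zeta(-u) \tag{4.4}
$$
is a branch whenever $\zeta$ is.

Call $\ell\ne0$ a *linear direction* if $P(u;s,\ell)$ is a product of factors $s-\alpha(u)$ with real linear forms $\alpha$.

**Lemma 4.5.** *There is no linear direction.*

*Proof.* Suppose $\ell$ is one, and let $\alpha_1,\dots,\alpha_r$ be the distinct forms that occur. Take $q_j(\xi)=\phi_j(\ell^\top\xi)$ with univariate polynomials $\phi_j$. At each $u_0\ne0$, Lemma 4.4 gives
$$
T^a(q_1,\dots,q_k)=\sum_{I,\nu}\vartheta_{I,\nu}\prod_{j=1}^k\phi_j^{(\nu_j)}(\alpha_{i_j}),\qquad \vartheta_{I,\nu}\in\mathbb R[[u-u_0]].
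$$
Here $0\le\nu_j<k$, and at least $k/N$ of the $\nu_j$ vanish in each term.

We recover $\vartheta_{I,\nu}$ by inserting the Hermite basis polynomials for the nodes $\alpha_i$. The basis polynomial dual to a derivative of order $\nu_j$ is homogeneous of degree $\nu_j$ in $(u,s)$, and its denominators are products of the forms $\alpha_i-\alpha_{i'}$. By Lemma 4.3, $\vartheta_{I,\nu}$ is thus a rational function with such a denominator. It is independent of $u_0$ and homogeneous of degree $1-k+\sum_j\nu_j$.

Suppose a linear factor remained in its reduced denominator. Since $m\ge2$, this factor would vanish at some real $u_0\ne0$ where the numerator does not. This contradicts $\vartheta_{I,\nu}\in\mathbb R[[u-u_0]]$. So $\vartheta_{I,\nu}$ is a polynomial, and it vanishes whenever $\sum_j\nu_j\le k-2$.

Now let $k>N$ and let all $\phi_j$ be affine. Only terms with every $\nu_j\le1$ contribute, and at least two of the $\nu_j$ vanish. Hence $T^a(q_1,\dots,q_k)=0$.

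Fix $u\ne0$, put $x=J^\top u$, and take every $q_j(\xi)=\ell^\top(\xi-x)$. Set
$$
J_t=J+ta\ell^\top,\qquad \lambda(t)=(J_tJ_t^\top)^{-1}J_te_1 .
$$
By (4.1), all derivatives of $\lambda(t)^\top u$ of order greater than $N$ vanish at $t=0$. As $u$ is arbitrary and $\lambda$ is analytic, $\lambda$ is a polynomial in $t$.

The vector $\pi(t)=J_t^\top\lambda(t)$ is an orthogonal projection of $e_1$, so $\|\pi\|^2=e_1^\top\pi$. A polynomial with this property is constant, and so $\pi(t)=e_1$.

Write $\ell=(\ell',\ell'')\in\mathbb R^m\times\mathbb R^{n-m}$. Choose $a$ with $a_1\ne0$, and with $a^\top\ell'\ne0$ if $\ell'\ne0$. The polynomial $\psi=a^\top\lambda$ has $\psi(0)=a_1$, and $\pi(t)=e_1$ yields
$$
t\,\psi(t)\,\ell''=0,\qquad (1+t\,a^\top\ell')\,\psi(t)=a_1 .
$$
The first identity gives $\ell''=0$, so $\ell'\ne0$. The second is then impossible for a polynomial $\psi$. ∎

### 4.4 Counting the branches

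**Lemma 4.6.** *A linear direction exists if $m=2$ and $d\le n+1$, or if $m\ge3$ and $d\le2n$.*

*Proof.* Fix a unit vector $u_0$. For a unit vector $u_1\perp u_0$, continue the branches at $u_0$ along
$$
u(t)=u_0\cos t+u_1\sin t,\qquad 0\le t\le\pi .
$$
This gives analytic functions $\zeta_i(t)$. By (4.4), there is a permutation $\sigma$ of the branches with $\zeta_i(\pi)=-\zeta_{\sigma(i)}(0)$. It fixes the branch $J^\top u$. The vectors $\zeta_i(0)-\zeta_{\sigma(i)}(0)$ span a space whose dimension is at most $d$ minus the number of cycles of $\sigma$.

If $m=2$, fix $u_1$. This dimension is at most $\max\{0,d-2\}\le n-1$.

If $m\ge3$, then $\mathbb R^m\setminus\{0\}$ is simply connected, so the branches are globally defined. The permutation $\sigma$ is then the involution (4.4) and does not depend on $u_1$. Since it has a fixed point, the dimension is at most $\lfloor(d-1)/2\rfloor\le n-1$.

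In both cases some $\ell\ne0$ is orthogonal to all these vectors. The functions $\eta_i=\ell^\top\zeta_i$ then satisfy $\eta_i(\pi)=-\eta_i(0)$. So for every $\alpha(t)=A\cos t+B\sin t$, each $\alpha-\eta_i$ has a zero in $[0,\pi)$. On the other hand,
$$
\prod_{i=1}^d\big(\alpha(t)-\eta_i(t)\big)=P(u(t);\alpha(t),\ell)
$$
is a form of degree $d$ in $(\cos t,\sin t)$. Unless it vanishes identically, it has at most $d$ zeros in $[0,\pi)$, counted with multiplicity.

Fix $i$ and $t_0\in(0,\pi)$, and choose $\alpha$ to match the value and the derivative of $\eta_i$ at $t_0$. The product then has at least $d+1$ zeros, so $\alpha\equiv\eta_j$ for some $j$. Thus $\alpha$ takes finitely many values as $t_0$ varies. It depends continuously on $t_0$, so it is constant and equals $\eta_i$.

If $m=2$, this factors $P(\cdot\,;\cdot,\ell)$ into linear forms over a half-plane, hence identically. If $m\ge3$, it shows that each $\ell^\top\zeta_i$ agrees with its differential at $u_0$ on every half-circle from $u_0$ to $-u_0$. These half-circles cover the sphere, so $\ell^\top\zeta_i$ is linear. ∎

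**Theorem 4.7.** *Let $1\le m<n$. Consider the stable schemes such that, for all $C^\infty$ data, $g$ is $C^\infty$ near $\mathcal M$ and $\nabla g=\operatorname{grad}f$ on $\mathcal M$. The least number of constraint evaluations of such a scheme is $N^*(n,m)$. It is attained by (2.2), which also preserves every class $C^{k,\alpha}$ with $k\ge1$.*

*Proof.* Proposition 2.5 and Theorem 3.1 give the assertions about (2.2). Conversely, any such scheme has infinite order. Proposition 4.1 settles $m=1$. Lemmas 4.5 and 4.6 give $N\ge d\ge n+2$ for $m=2$, and $N\ge d\ge2n+1$ for $m\ge3$. ∎

**Remark 4.8.** Stability cannot be omitted from Theorem 4.7. Forward differences with step $\|c(x)\|^2$ give a $C^\infty$ function for $C^\infty$ data from $n+1$ values. However, they amplify evaluation errors by $1/\|c(x)\|$, and they lose smoothness. For the $C^2$ data $f=x_1$ and $c=x_2-|x_1|^{9/4}$, they make $|\partial_1^2g(0,x_2)|$ of order $|x_2|^{-1/2}$.

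## 5 Conclusion

The Jacobian can be removed from the general form of ExPen, and the resulting exact penalty function is as smooth as the data at every order. Among stable schemes, this takes exactly $n+1$, $n+2$ or $2n+1$ constraint values for one, two, or at least three constraints.

At order two, Propositions 2.6 and 4.1 place the minimum between $n+1$ and $n+3$. We have not determined its exact value for $m\ge2$, nor the minimum at higher finite orders. The practical performance of the schemes has not been tested.
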